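# Observer Design for Conservation Laws with Piecewise Affine Boundary Dynamics: Any Lipschitz Constant and Any Decay Rate for Almost Every Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for linear conservation laws driven at one boundary by an autonomous Lipschitz ODE and measured at the other. The available design requires matrix inequalities that involve the Lipschitz constant and the transport speeds. We remove this requirement for almost every plant when the nonlinearity is continuous and piecewise affine with finitely many pieces. Given such a nonlinearity, any speeds, and any nonzero output matrix, almost every choice of the boundary matrices admits a globally exponentially convergent, noise-robust observer with any prescribed rate. One scalar sensor suffices for any number of nonlinearities. For general Lipschitz nonlinearities, the same observer works whenever the earlier matrix inequalities are feasible, but the almost-everywhere statement is false. The observer is a plant copy, reset periodically from a finite bank of ODE solutions. The required period and bank size are not explicit.

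## I. Introduction

Transport processes are often fed by a lumped device and observed only at the outlet. The resulting model is a cascade of an ODE and a system of hyperbolic PDEs. For linear boundary dynamics, observers have been obtained by backstepping [12] and by Lyapunov methods [6], [11].

Ferrante and Cristofaro [10] considered boundary dynamics with a globally Lipschitz nonlinearity. Their main theorem states that a plant copy with constant output injection converges globally and exponentially if certain bilinear matrix inequalities are feasible. Their later work [9] treats in-domain sector nonlinearities and unknown inputs by matrix inequalities. Predictor chains [2], [3] compensate an arbitrarily long common output delay, starting from an observer for the delay-free system. These results, like the finite-dimensional designs [20], [4], certify convergence from bounds on the increments of the nonlinearity. They must therefore fail if one linear map obeying those bounds makes the plant undetectable.

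In this paper we go past that obstruction for continuous piecewise affine nonlinearities. This class contains the saturations and dead-zones that motivate [10], as well as ReLU networks. The contributions are as follows.

1. Under nondegeneracy conditions on the affine pieces, we prove a global observability inequality and obtain observers with every decay rate (Theorem 1). The conditions impose no bound on the Lipschitz constant or on the delays.
2. For every such nonlinearity, all speeds, and every nonzero output matrix, the conditions hold for almost all boundary matrices (Theorem 2). An open-and-dense version holds in a larger space of nonlinearities that contains $\tanh$.
3. For an arbitrary Lipschitz nonlinearity, our observer works whenever the hypotheses of [10, Theorem 1] hold, at every rate below the one certified there (Proposition 1).

The observer is more expensive than that of [10], but a constant gain cannot deliver item 2 (Remark 1).

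The closest work on observability concerns piecewise linear and affine systems with undelayed outputs [19], [8], [5]. The idea of recognizing the active piece from the output comes from there. In our setting the sensor adds several differently delayed copies of the state, so switchings at different times can cancel. We exclude such cancellations with Schwartz's theorem on mean-periodic functions [15], and we obtain constants valid on the whole state space by rescaling. Classical genericity theorems [1], [17] perturb smooth functions on compact manifolds. In item 2, the nonsmooth nonlinearity is fixed and only matrices vary. The observer combines two known ideas: moving-horizon estimation [14] and a zooming grid of candidates [7].

Section II introduces the plant and the observer. Section III contains the results and their proofs. Section IV gives examples, and Section V concludes.

### Notation

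We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{(a,b)}$ for the $\mathcal L^2$ norm on $(a,b)$. Convolution is denoted by $*$, and $\delta_t$ is the unit mass at $t$. A subset of $\mathbb R$ is *locally finite* if each bounded interval contains finitely many of its points. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation and Outline of the Observer

We consider the plant of [10], with measurement noise $d\in\mathcal L^2_{\rm loc}$ added:

$$
\begin{aligned}
&\partial_t x(t,z)+\Lambda\,\partial_z x(t,z)=0,\qquad z\in(0,1),\\
&x(t,0)=C\chi(t),\qquad \dot\chi=A\chi+B\Psi(Z\chi),\\
&y(t)=Mx(t,1)+d(t).
\end{aligned}\tag{1}
$$

Here $x(t,z)\in\mathbb R^{n_x}$, $\chi\in\mathbb R^{n}$, and $y\in\mathbb R^{n_y}$. The matrix $\Lambda$ is diagonal and positive definite, and $\Psi:\mathbb R^{n_z}\to\mathbb R^{n_l}$ is globally Lipschitz. Let $\Phi(t,a)$, $t\in\mathbb R$, be the solution of the ODE with initial value $a$.

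Set $\tau_i=1/\Lambda_{ii}$ and $\tau=\max_i\tau_i$. Let $H_i$ be the product of the $i$th column of $M$ and the $i$th row of $C$, and define

$$
(\mathcal H\chi)(t)=\sum_i H_i\chi(t-\tau_i),\qquad H(s)=\sum_i H_ie^{-s\tau_i}.
$$

The observer has parameters $T>\tau$, $q\ge0$, $K>0$, and $R\ge1$. Let $\mathcal N_R\subset\mathbb R^n$ be a finite ordered set containing $0$, such that every point of norm at most $R$ is within $1/R$ of $\mathcal N_R$. On each interval $[kT,(k+1)T)$ the observer is

$$
\partial_t\hat x+\Lambda\partial_z\hat x=0,\qquad \hat x(t,0)=C\hat\chi(t),\qquad \dot{\hat\chi}=A\hat\chi+B\Psi(Z\hat\chi).\tag{2}
$$

At the end of the interval, $\hat\chi$ is reset as follows, with ties broken by the order on $\mathcal N_R$:

$$
\begin{aligned}
&J_k(a)=\|y(kT+\cdot)-\mathcal H\Phi(\cdot,a)\|_{(\tau,T)},\qquad r_k=J_k(\hat\chi(kT)),\\
&a_k=\operatorname*{arg\,min}_{a\in\hat\chi(kT)+r_k\mathcal N_R}\big\{q|a-\hat\chi(kT)|+KJ_k(a)\big\},\\
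&\hat\chi((k+1)T)=\Phi(T,a_k).
\end{aligned}\tag{3}
$$

### A. Piecewise affine nonlinearities

A map $\Pi:\mathbb R^{n_z}\to\mathbb R^{n_l}$ is *piecewise affine* if it is continuous and is affine on each component of the complement of finitely many hyperplanes. The map $\chi\mapsto\Pi(Z\chi)$ is then piecewise affine too.

Fix hyperplanes $\{g^\top\chi=\gamma\}$, $g\ne0$, for the latter map. Let $\Sigma$ be their union, and let the *cells* $\mathcal R_p$ be the components of $\mathbb R^n\setminus\Sigma$. On the closure of $\mathcal R_p$ we have $\Pi(Z\chi)=D_p\chi+w_p$, and hence

$$
f(\chi):=A\chi+B\Pi(Z\chi)=A_p\chi+b_p,\qquad A_p=A+BD_p,\quad b_p=Bw_p.\tag{4}
$$

### B. Existence and uniqueness of solutions

The state space is $\mathcal L^2(0,1;\mathbb R^{n_x})\times\mathbb R^n$, with its Hilbert norm $\|\cdot\|$. From each initial state, (1) has a unique complete mild solution, given by characteristics:

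$$
x_i(t,z)=\begin{cases}(C\chi)_i(t-z\tau_i),&t\ge z\tau_i,\\ x_i(0,z-t/\tau_i),&t<z\tau_i.\end{cases}\tag{5}
$$

In particular, $y=\mathcal H\chi+d$ for $t\ge\tau$. The same formula defines $\hat x$ from the piecewise continuous function $\hat\chi$.

If $\beta$ is a Lipschitz constant of a vector field, the difference $\eta$ of two of its solutions satisfies

$$
|\dot\eta|\le\beta|\eta|,\qquad |\eta(t)|\le e^{\beta|t-t'|}|\eta(t')|.\tag{6}
$$

**Problem 1.** Given $\lambda>0$, find a causal observer and $\kappa>0$ such that $e=(x-\hat x,\chi-\hat\chi)$ satisfies

$$
\|e(t)\|\le\kappa e^{-\lambda t}\|e(0)\|+\kappa\Big(\int_0^te^{-2\lambda(t-r)}|d(r)|^2dr\Big)^{1/2}\tag{7}
$$

for all initial states, initial estimates, noises, and $t\ge0$.

For $d=0$, this is the estimate sought in [10].

## III. Conditions for Observer Design

We first reduce Problem 1 to an inequality for pairs of ODE solutions. The converse argument in part (b) follows [16].

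**Proposition 1.** *Let $\Psi$ be any globally Lipschitz map.*

*(a) Suppose that $2q<e^{-\lambda T}$ and that the difference $\eta$ of any two ODE solutions satisfies*

$$
|\eta(T)|\le q|\eta(0)|+K\|\mathcal H\eta\|_{(\tau,T)}.\tag{8}
$$

*Then (2)–(3) solves Problem 1 for all sufficiently large $R$.*

*(b) Suppose that the matrix inequalities of [10, Theorem 1] are feasible and certify the rate $\lambda_0$, or that some observer solves Problem 1 with rate $\lambda_0$. Then, for each $\lambda\in(0,\lambda_0)$, the hypotheses of (a) hold for some $T,q,K$.*

*Proof.* (a) Put $e_k=|\chi(kT)-\hat\chi(kT)|$ and $d_k=\|d\|_{(kT,(k+1)T)}$. By (6), there is $c$ such that

$$
J_k(a)\le c|\chi(kT)-a|+d_k.
$$

In particular $r_k\le ce_k+d_k$. Let $W_k$ be the minimum value in (3). Applying (8) to $\chi(kT+\cdot)-\Phi(\cdot,a_k)$ gives

$$
e_{k+1}\le q|\chi(kT)-a_k|+K(J_k(a_k)+d_k)\le qe_k+W_k+Kd_k.
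$$

If $e_k\ge Rr_k$, the candidate $\hat\chi(kT)$ shows that $W_k\le Ke_k/R$. Otherwise, some candidate is within $r_k/R$ of $\chi(kT)$, so

$$
W_k\le q(e_k+r_k/R)+K(cr_k/R+d_k).
$$

In both cases $e_{k+1}\le(2q+c'/R)e_k+c'd_k$, with $c'$ independent of $R\ge1$.

Choose $R$ with $2q+c'/R<e^{-\lambda T}$. Iteration and the Cauchy–Schwarz inequality bound $e_k$ by the right-hand side of (7) at $t=kT$. After enlarging $\kappa$, (6) extends the bound to all times and (5) extends it to $x-\hat x$.

(b) Extend two ODE solutions to classical solutions of (1) by setting $x_i(t,z)=(C\chi)_i(t-z\tau_i)$ for all $t$. Their difference $e$ has output $\mathcal H\eta$, and $\|e(0)\|\le c|\eta(0)|$ by (6). Fix $\lambda_1\in(\lambda,\lambda_0)$. We claim that

$$
|\eta(t)|\le c_1e^{-\lambda_1t}|\eta(0)|+c_1\|\mathcal H\eta\|_{(0,t)},\qquad t\ge0.\tag{9}
$$

In the first case, the proof of [10, Theorem 1] provides a gain $L$ and a quadratic functional $V$, equivalent to $\|e\|^2$, whose derivative along the observer error equations is at most $-2\lambda_0V$. Our difference obeys those equations with the extra term $L\mathcal H\eta$ in $\dot\eta$. Hence

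$$
\dot V\le-2\lambda_0V+c_2\sqrt V\,|\mathcal H\eta|\le-2\lambda_1V+c_3|\mathcal H\eta|^2,
$$

which gives (9).

In the second case, initialize the observer on the second solution and feed it that solution's output. By (7), it reproduces that solution. The same signal is a measurement of the first solution with noise $-\mathcal H\eta$, so (7) gives (9).

Finally, shift (9) in time by $\tau$ and use (6). This gives (8) with $q=c_4e^{-\lambda_1T}$, where $c_4$ is independent of $T$. Take $T$ large. ∎

We now consider the vector field (4).

**Assumption 1.**

- **(C1)** The product of the characteristic polynomials of the distinct matrices among the $A_p$ has only simple, nonzero roots.

Let $\mathcal E$ be the set of these roots. For $\mu\in\mathcal E$, let $v_\mu$ be a corresponding eigenvector. Put $\bar\chi_p=-A_p^{-1}b_p$; this point need not belong to $\mathcal R_p$.

- **(C2)** $g^\top v_\mu\ne0$ for every hyperplane normal $g$ and every $\mu\in\mathcal E$, and no nonzero $\bar\chi_p$ lies in $\Sigma$.
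- **(C3)** $H(\mu)v_\mu\ne0$ for every $\mu\in\mathcal E$, and $H(0)\bar\chi_p\ne H(0)\bar\chi_{p'}$ whenever $\bar\chi_p\ne\bar\chi_{p'}$.
- **(C4)** Either $n=1$, or for all $\mu\ne\mu'$ in $\mathcal E$ the functions $H(s)v_\mu$ and $H(s)v_{\mu'}$ have no common zero $s\in\mathbb C$.

To treat very large and very small states, we use the fields

$$
f_\infty(a)=\lim_{\rho\to\infty}\frac{f(\rho a)}{\rho},\qquad f_0(a)=\lim_{\rho\downarrow0}\frac{f(\rho a)}{\rho},
$$

the second only when $f(0)=0$.

Let $\Sigma_0$ be the union of the hyperplanes $\{g^\top a=0\}$. For $a\notin\Sigma_0$ and $\rho$ sufficiently large, or sufficiently small, the signs of the numbers $\rho g^\top a-\gamma$ are determined by those of the $g^\top a$. Thus $\rho a$ lies in a cell $\mathcal R_p$ determined by the component of $\mathbb R^n\setminus\Sigma_0$ containing $a$. The limit there is $A_pa$; for $f_0$, note that this cell has $0$ in its closure, so $b_p=0$.

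The rescaled fields have a common Lipschitz constant. Hence the limits exist locally uniformly on $\mathbb R^n$ and are Lipschitz and piecewise linear. Below, $(F,\Sigma_F)$ denotes any of $(f,\Sigma)$, $(f_\infty,\Sigma_0)$, and $(f_0,\Sigma_0)$.

The first part of the next fact is the non-Zeno property [5], [18]. We include a short proof.

**Fact 1.** *Assume (C1) and (C2), and let $\dot a=F(a)$ on $\mathbb R$. On each interval complementary to some locally finite set,*

$$
a(t)=\bar a+\sum_{\mu\in\mathcal E}c_\mu e^{\mu t}v_\mu,\tag{10}
$$

*where $\bar a$ is one of the $\bar\chi_p$ if $F=f$, and $\bar a=0$ otherwise. If $a$ is not constant, then $\{t:a(t)\in\Sigma_F\}$ is locally finite.*

*Proof.* Fix a time, say $0$. For each cell $p$ of $F$, let $a_p$ solve that cell's affine equation with $a_p(0)=a(0)$.

Suppose that $a(t)=\pi(t)+O(t^{N})$ as $t\downarrow0$, for a polynomial $\pi$. This holds for $N=1$. For small $t>0$, the curve $\pi(t)$ stays in one closed cell $p$. Since $F$ is Lipschitz, $a$ solves that cell's equation up to $O(t^N)$, so $a-a_p=O(t^{N+1})$. Hence the supposition holds for $N+1$, and $a_p(t)$ is within $O(t^N)$ of the closed cell.

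Some $p$ occurs for infinitely many $N$. Since $a_p$ is analytic, it then satisfies each inequality defining that closed cell for small $t\ge0$. By uniqueness, $a=a_p$ there. The same argument works backward in time, and compactness gives (10).

A nonconstant solution is constant on no interval, so each expression (10) has some $c_\mu\ne0$. By (C2), each $g^\top a$ is then the restriction of a nonconstant entire function. This proves the last claim. ∎

The next result describes all limits of normalized differences of solutions.

**Proposition 2.** *Assume (C1) and (C2). Let $\varphi_j:\mathbb R^n\to\mathbb R^n$ vanish at $0$ and have Lipschitz constants tending to zero. Let $\chi_j\ne\chi_j'$ be solutions of $\dot\chi=f(\chi)+\varphi_j(\chi)$, and put*

$$
\eta_j=\frac{\chi_j-\chi_j'}{|\chi_j(0)-\chi_j'(0)|}.
$$

*A subsequence converges locally uniformly to a function $\eta$ with $|\eta(0)|=1$. For one of the fields $F$, this limit is of one of two types:*

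1. *$\eta=(a-a')/\omega$, where $\omega>0$ and $a,a'$ are solutions for $F$;*
2. *there is a solution $a$ for $F$ that meets $\Sigma_F$ at a locally finite set of times, and on each complementary interval $\dot\eta=A_p\eta$ for some $p$.*

*Proof.* Convergence of a subsequence follows from (6) and the Arzelà–Ascoli theorem. We may also assume that $\rho_j=\max\{|\chi_j(0)|,|\chi_j'(0)|\}$ converges in $[0,\infty]$. Choose

$$
(\sigma_j,F)=\begin{cases}(\rho_j,f_\infty)&\text{if }\rho_j\to\infty,\\ (\rho_j,f_0)&\text{if }\rho_j\to0\text{ and }f(0)=0,\\ (1,f)&\text{otherwise.}\end{cases}
$$

The fields $(f+\varphi_j)(\sigma_j\,\cdot)/\sigma_j$ have a common Lipschitz constant and converge locally uniformly to $F$. Along a further subsequence, $\chi_j/\sigma_j$ and $\chi_j'/\sigma_j$ converge locally uniformly to solutions $a,a'$ for $F$. Moreover $a-a'=\omega\eta$, where $\omega=|a(0)-a'(0)|$. If $\omega>0$, the limit is of type 1.

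Suppose that $\omega=0$, so $a=a'$. If $a$ is not constant, Fact 1 shows that it meets $\Sigma_F$ at a locally finite set of times.

A constant $a$ is impossible in the first two cases, because there $|a(0)|=1$ and the $A_p$ are invertible. In the third case, a constant $a$ equals some $\bar\chi_p$. It is nonzero, since otherwise the second case would apply. By (C2), it does not lie in $\Sigma$.

Now take a compact time interval on which $a$ avoids $\Sigma_F$. For large $j$, both $\chi_j$ and $\chi_j'$ stay in the same cell $\mathcal R_p$ on that interval, with $p$ determined by the cell of $F$ containing $a$. Hence $\dot\eta_j=A_p\eta_j+o(1)$ uniformly there, and the limit is of type 2. ∎

We next show that the sensor sees every such limit. We use the following theorem of Schwartz [15]:

> Every nonzero translation-invariant linear subspace of $\mathcal C^0(\mathbb R;\mathbb C)$ that is closed under locally uniform convergence contains $t\mapsto e^{st}$ for some $s\in\mathbb C$.

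**Proposition 3.** *Under Assumption 1, a function $\eta$ of type 1 or 2 with $\mathcal H\eta\equiv0$ on $\mathbb R$ is zero.*

*Proof.* Put $\zeta=\dot\eta$ for type 1 and $\zeta=\eta$ for type 2. In both cases $\zeta$ is continuous and $\mathcal H\zeta\equiv0$. By Fact 1 and (C1),

$$
\zeta=\sum_{\mu\in\mathcal E}\zeta_\mu v_\mu,\qquad \zeta_\mu(t)=c_\mu(t)e^{\mu t},
$$

where each $c_\mu$ is a step function with a locally finite set of jumps.

*Step 1: each mode has zero output.* Outside a locally finite set,

$$
0=\mathcal H\zeta(t)=\sum_{\mu}e^{\mu t}\Big[\sum_iH_iv_\mu e^{-\mu\tau_i}c_\mu(t-\tau_i)\Big],\tag{11}
$$

and the brackets are locally constant. Distinct exponentials are linearly independent on every interval, so each bracket vanishes.

Define the vector measure $h_\mu=\sum_iH_iv_\mu\delta_{\tau_i}$, whose Laplace transform is $H(s)v_\mu$. We have shown that $h_\mu*\zeta_\mu=0$.

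The distribution $\nu_\mu=\dot\zeta_\mu-\mu\zeta_\mu$ is the discrete measure formed by the jumps of $\zeta_\mu$. Since differentiation commutes with convolution and $\zeta$ has no jumps,

$$
h_\mu*\nu_\mu=0\quad(\mu\in\mathcal E),\qquad \sum_\mu\nu_\mu v_\mu=0.\tag{12}
$$

*Step 2: there are no jumps.* Fix $\mu$, and first let $n\ge2$. For each $\mu'\ne\mu$, choose a scalar component of $h_{\mu'}$, and let $h$ be the convolution of the chosen components. Convolving the second identity in (12) with $h$ removes every term except that of $\mu$. Thus $h*\nu_\mu=0$.

Let $\mathcal F$ consist of all such $h$ and all components of $h_\mu$. Let $\mathcal V$ be the space of continuous functions annihilated by convolution with every member of $\mathcal F$. It is closed and translation invariant.

The space $\mathcal V$ contains no exponential $e^{st}$. Indeed, if $H(s)v_\mu\ne0$, a component of $h_\mu$ fails to annihilate it. If $H(s)v_\mu=0$, then (C4) gives $H(s)v_{\mu'}\ne0$ for all $\mu'\ne\mu$, so some $h$ fails to annihilate it.

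By Schwartz's theorem, $\mathcal V=\{0\}$. Since $\mathcal V$ contains the convolution of $\nu_\mu$ with every test function, $\nu_\mu=0$.

If $n=1$, ODE solutions are monotone and change cell finitely often, so $\nu_\mu$ has finite support. Taking Laplace transforms in (12), and using $H(\mu)v_\mu\ne0$, again gives $\nu_\mu=0$.

*Step 3: conclusion.* Every $c_\mu$ is now constant. The brackets in (11) give $c_\mu H(\mu)v_\mu=0$, so $\zeta=0$ by (C3). This settles type 2.

For type 1, $\eta$ is constant and $H(0)\eta=0$. Since $0\notin\mathcal E$, (10) gives $\omega\eta=\bar a-\bar a'$. This vector is either zero or of the form $\bar\chi_p-\bar\chi_{p'}$. By (C3), $\eta=0$. ∎

**Theorem 1.** *Let $\Pi$ be piecewise affine and let Assumption 1 hold. There exist $T>\tau$, $K_0>0$, and $\delta>0$ with the following property. For every $\delta$-Lipschitz map $\varphi$ with $\varphi(0)=0$, the difference $\eta$ of any two solutions of $\dot\chi=f(\chi)+\varphi(\chi)$ satisfies*

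$$
|\eta(0)|\le K_0\|\mathcal H\eta\|_{(\tau,T)}.\tag{13}
$$

*Consequently, suppose that $\Psi=\Pi$, or more generally that $B(\Psi-\Pi)(Z\,\cdot)$ is such a map $\varphi$. Then, for every $\lambda>0$, observer (2)–(3) with $q=0$ and sufficiently large $R$ solves Problem 1.*

*Proof.* Let $\beta-1$ be a Lipschitz constant of $f$. Suppose that the first claim is false. Then, for every integer $j\ge1$, it fails with

$$
T=2j+\tau,\qquad K_0=je^{\beta T},\qquad \delta=1/j.
$$

Take a violating pair of solutions, move the time origin to $j+\tau$, and normalize their difference there. By (6), the resulting functions satisfy

$$
|\eta_j(0)|=1,\qquad \|\mathcal H\eta_j\|_{(-j,j)}<1/j.
$$

Proposition 2 gives a limit of type 1 or 2 with $|\eta(0)|=1$ and $\mathcal H\eta\equiv0$. This contradicts Proposition 3.

By (6), inequality (13) implies (8) with $q=0$ and $K=K_0e^{\beta T}$. Proposition 1(a) now applies for every $\lambda>0$. ∎

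It remains to show that Assumption 1 is almost always satisfied. Let $\mathcal B$ be the closure of the piecewise affine maps vanishing at $0$, in the norm given by the least Lipschitz constant. It contains componentwise $\tanh$ and $\arctan$, because their derivatives are uniform limits of step functions.

**Theorem 2.** *Fix any dimensions, any $\Lambda$ and $Z$, and any $M\ne0$.*

*(i) For every piecewise affine $\Psi$, Assumption 1 with $\Pi=\Psi$ holds for almost every $(A,B,C)$. For these data, observer (2)–(3) solves Problem 1 at any prescribed rate.*

*(ii) The quadruples $(A,B,C,\Psi)$, with $\Psi\in\mathcal B$, for which (2)–(3) solves Problem 1 at any prescribed rate contain an open dense set.*

*Proof.* (i) By Fubini's theorem, we may choose $B$, $A$, and $C$ in turn. The exceptional sets below are countable unions of compact sets, hence measurable. We repeatedly use that a nonzero polynomial, even with complex coefficients, is nonzero at almost every real point.

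*Choice of $B$.* If $n\ge2$, then for almost every $B$ the matrix $B(D_p-D_{p'})$ is not a multiple of the identity whenever $D_p\ne D_{p'}$. Indeed, the exceptional $B$ form a linear subspace, which is proper because some $B$ makes the product have rank one. Fix such a $B$, or any $B$ if $n=1$.

*Choice of $A$.* For almost every $A$, each $A_p$ has simple nonzero eigenvalues. Consider a nonzero difference $E=A_p-A_{p'}$, which does not depend on $A$. To prove that the two spectra are almost always disjoint, it suffices, by the resultant, to find one $X$ such that $X$ and $X+E$ have disjoint spectra.

No diagonal entry of $S^{-1}ES$ vanishes identically in $S$. Otherwise $w^\top Ev=0$ whenever $w^\top v=1$, which forces $E=0$. Hence there is a basis in which every $E_{ii}$ is nonzero. In that basis, take $X=N\operatorname{diag}(1,\dots,n)$. The eigenvalues of $X+E$ are $Ni+E_{ii}+O(1/N)$, $i=1,\dots,n$, so they avoid those of $X$ for large $N$. This proves (C1) for almost every $A$.

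For a fixed nonzero $g\in\mathbb C^n$, the pair $(A_p,g^\top)$ is observable for almost every $A$. Then no eigenvector of $A_p$ is annihilated by $g^\top$. Also, if $b_p\ne0$, the rational function $A\mapsto g^\top A_p^{-1}b_p$ is not constant. These two facts give (C2).

For $n\ge2$, a common eigenvector of distinct $A_p$ and $A_{p'}$ is an eigenvector of the nonscalar matrix $E$. Such vectors lie in finitely many fixed complex hyperplanes, which the preceding observability argument excludes. Thus, for almost every $A$, the $v_\mu$ are also pairwise linearly independent. Fix such an $A$.

*Choice of $C$.* Choose a nonzero entry $M_{ki}$. Fix all rows of $C$ except the $i$th, which we call $u^\top$. The $k$th component of $H(s)v$ is

$$
M_{ki}e^{-s\tau_i}\big(u^\top v-\phi_v(s)\big),
$$

where $\phi_v$ is entire and independent of $u$. Each requirement in (C3) therefore fails at most on a proper affine subspace of values of $u$.

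If (C4) fails for $\mu\ne\mu'$, then for some $s$,

$$
u^\top v_\mu=\phi_{v_\mu}(s),\qquad u^\top v_{\mu'}=\phi_{v_{\mu'}}(s).
$$

By linear independence, these equations can be solved for two coordinates of $u$. With the other coordinates fixed, they read, say,

$$
(u_1,u_2)=(\theta_1(s),\theta_2(s)),
$$

with $\theta_1,\theta_2$ entire. If $\theta_1$ is constant, the real solutions lie on a line. Otherwise, each $u_1$ allows only countably many $s$, and hence only countably many $u_2$. In both cases the exceptional set is null. This proves (C4), and Theorem 1 completes part (i).

(ii) By (i), the quadruples $(A,B,C,\Pi)$ with $\Pi$ piecewise affine, $\Pi(0)=0$, and Assumption 1 satisfied are dense. For a sufficiently close quadruple $(A',B',C',\Psi)$, the vector field differs from $f$ by a $\delta$-Lipschitz map vanishing at $0$. Theorem 1 gives (13) with the output operator built from $C$.

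By (6), replacing $C$ with $C'$ changes the right-hand side of (13) by at most $c\|C'-C\|\,|\eta(0)|$. So (13) holds with $2K_0$ throughout a neighborhood, and Proposition 1(a) applies there. ∎

**Remark 1.** Theorem 2(i) fails for the constant-gain observer of [10]. Take $n=n_x=1$, $\Psi=0$, and $A\tau>1$. The error equation $\dot\eta(t)=A\eta(t)-LMC\eta(t-\tau)$ is not exponentially stable for any $L$ [13].

**Remark 2.** When $q=0$, the value of $K$ does not affect (3), so only $T$ and $R$ need tuning. The proof uses compactness and gives no numerical bounds for them or for $\delta$. Each reset requires a fixed number of ODE integrations, but that number is exponential in $n$. The argument also uses that the plant is autonomous, as it is in [10].

## IV. Examples

### A. A dead-zone with any slope

Consider the data of [10, Section IV], with two parameters $m$ and $\ell>0$:

$$
\Lambda=\operatorname{diag}(\tfrac32,2),\quad A=\begin{bmatrix}-1&2\\2.05&-4\end{bmatrix},\quad B=\begin{bmatrix}0\\\tfrac12\end{bmatrix},\quad Z=[1\ \ 1],\quad C=I,\quad M=[1\ \ m],
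$$

and $\Psi(z)=\ell\operatorname{sign}(z)\max\{|z|-1,0\}$. The case treated in [10] is $m=\ell=1$.

The distinct matrices $A_p$ are $A$ and $A+\ell BZ$. The characteristic polynomial of $A+\alpha BZ$ is

$$
s^2+5s-0.1-\tfrac\alpha2(s+3).
$$

For $\alpha\ge0$ it is negative at $s=-3$ and $s=0$. Two such polynomials with different $\alpha$ agree only at $s=-3$. Hence (C1) holds and $\mathcal E\subset\mathbb R\setminus\{-3,0\}$.

The eigenvectors are $v_\mu=(2,\mu+1)$, so $Zv_\mu=\mu+3\ne0$. The points $\bar\chi_p$ are $0$ and $\pm\frac{\ell}{0.2+3\ell}(2,1)$, and they satisfy $|Z\bar\chi_p|<1$. This gives (C2).

Any two eigenvectors span $\mathbb C^2$, and $H(s)=[e^{-2s/3}\ \ me^{-s/2}]$ is never zero. This gives (C4). Finally, (C3) reads

$$
2+m(\mu+1)e^{\mu/6}\ne0\qquad\text{for all }\mu\in\mathcal E\cup\{0\}.\tag{14}
$$

For $m=1$ this always holds, since $(\mu+1)e^{\mu/6}\ge-6e^{-7/6}>-2$. The example of [10] therefore admits an observer for **every slope $\ell>0$ and every rate $\lambda>0$**.

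### B. A plant beyond Lipschitz and sector designs

Now take $m=-3/2$ and $\ell=1$, so that $\mathcal E\approx\{-5.02,-4.83,0.02,0.33\}$. The only real zero of the left-hand side of (14) is a number $s_*\in(0.2,0.3)$. Hence Theorem 1 applies.

On $[0.2,0.3]$, the function $H(s)(sI-A)^{-1}B$ changes sign at $s_*$, and

$$
Z(sI-A)^{-1}B=\frac{s+3}{2(s^2+5s-0.1)}>1.
$$

Rescale $(s_*I-A)^{-1}B$ to a vector $v$ with $Zv=1$. Then, for some $\alpha\in(0,1)$,

$$
(A+\alpha BZ)v=s_*v,\qquad H(s_*)v=0.\tag{15}
$$

With the linear map $\Psi(z)=\alpha z$, the plant has an exponentially growing solution with zero output, so no observer exists. This map obeys the same Lipschitz bound and slope bounds $[0,1]$ as the dead-zone. Thus the inequalities of [10] are infeasible here, as is every sufficient condition that uses only those bounds.

### C. General Lipschitz maps must be excluded from Theorem 2(i)

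The sign change and strict inequality above persist under small changes of $(A,B,C)$. So (15) has a solution with $s_*>0$, $\alpha\in(0,1)$, and $Zv=1$ on an open set of data.

Let $(\alpha_j)$ be dense in $[0,1]$. Set $z_1=1$ and $z_{j+1}=2jz_j$. Define $\Psi(z)=\alpha_jz$ on $[z_j,jz_j]$, interpolate affinely in the gaps, and put $\Psi(z)=\alpha_1z$ for $z\le1$. This map is $2$-Lipschitz and has infinitely many pieces.

Fix data in the open set, fix $T$, and take a subsequence with $\alpha_j\to\alpha$. For large $j$, the two functions

$$
\chi(t)=c\,z_j\,e^{(A+\alpha_jBZ)t}v,\qquad c\in\{2,3\},
$$

satisfy $Z\chi(t)\in[z_j,jz_j]$ on $[0,T]$, so they solve the ODE there. Apply (8) to their difference, divide by $z_j$, and pass to the limit. This gives $q\ge e^{s_*T}>1$. By Proposition 1(b), Problem 1 has no solution at any rate on this open set.

### D. Condition (C4) cannot be omitted

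Let $\dot\chi_1=\chi_2$ and $\dot\chi_2=-\chi_1+|\chi_2|$. Take

$$
\mathcal H\chi(t)=\chi_1(t-\tau_1)-\chi_1(t-\tau_2),\qquad \tau_2-\tau_1=4\pi/\sqrt3.
$$

Here $\mathcal E=\{(\pm1\pm\mathrm i\sqrt3)/2\}$ and $v_\mu=(1,\mu)$, and (C1)–(C3) hold.

Every half-turn of a nonzero solution takes time $2\pi/\sqrt3$. Successive half-turns multiply the amplitude by $e^{\pi/\sqrt3}$ and $e^{-\pi/\sqrt3}$. All solutions therefore have period $4\pi/\sqrt3$, so $\mathcal H\chi\equiv0$ and no observer exists.

## V. Conclusion

For piecewise affine boundary nonlinearities, almost every plant of the form (1) with a nonzero output matrix admits a robust global exponential observer with any rate, regardless of the Lipschitz constant and the transport speeds. The reason is that the switchings of different modes generically cannot cancel in the delayed measurement. For general Lipschitz nonlinearities, the same observer covers every plant certified in [10]. Explicit bounds on the observation window and a less expensive reset rule remain open.
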